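# Covering constants of Fourier sieves: arithmetic bounds and minimax risk

Claude

*Autonomous unpublished manuscript*

The risk bounds of Birgé and Massart (1998) contain a logarithmic factor computed either from brackets or from simultaneous $L_2$ and $L_\infty$ coverings. We determine the best value of these covering constants for the space of real trigonometric polynomials with an arbitrary finite symmetric spectrum, on any compact abelian group. Both kinds of covering lead to the same volume ratio. Up to numerical constants, its logarithm is an arithmetic quantity: the cost of cutting the spectrum into pieces with large Bohr sets. These bounds concern covering constants, but the method also gives bounds for the minimax risk. In Gaussian regression with uniform design, when the number $D$ of frequencies is of the order of the sample size, the polynomials bounded by one can be estimated uniformly consistently in $L_2$ if and only if the spectrum contains $o(D^3)$ additive quadruples.

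*Keywords:* additive energy; Bohr sets; entropy with bracketing; minimax risk; sieves; trigonometric polynomials

## 1. Introduction

Suppose that we observe $Y_i=s(X_i)+W_i$, $1\le i\le n$, where the $X_i$ are uniform on $[0,1]$, the $W_i$ are standard normal and all these variables are independent. Assume that $s$ is a trigonometric polynomial bounded by one, with frequencies in a known set $\Lambda$ of $D$ integers. Estimating each Fourier coefficient by an empirical mean gives

$$\mathrm E\|\hat s-s\|^2\le 2D/n. \tag{1.1}$$

This bound counts the frequencies and ignores their positions.

For general contrasts, Birgé and Massart (1998), hereafter BM, obtain a random term of order $\mathscr LD/n$, where $\mathscr L$ depends on how the sieve can be covered. In their comparison of methods for maximum likelihood (Section 6.2.2), it takes one of the forms

$$\mathscr L=1+\log B''\qquad\text{or}\qquad \mathscr L=1+\log[B'(1+r')]. \tag{1.2}$$

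The first comes from brackets and the second from simultaneous $L_2$ and $L_\infty$ nets. For trigonometric polynomials, BM knew no way of counting brackets except through the sup-norm, which gave them $B''$ of order $\sqrt D$.

Our purpose is to find how far (1.1) and (1.2) can be improved for each spectrum $\Lambda$. We show that passing through the sup-norm loses nothing, and we compute the best factor in (1.2) up to numerical constants. We then characterize the spectra for which (1.1) can be improved to $o(1)$ when $D$ is of order $n$.

Let us review the closest work. The volume of the set of bounded polynomials with a given spectrum was estimated by Kashin (1980) for intervals, and by Kashin and Temlyakov (2003) for boxes and two-dimensional hyperbolic crosses; see Dũng *et al.* (2018). Bilyk *et al.* (2026) and Malykhin and Temlyakov (2026) have recently obtained sharp results on the related small ball and sup-norm entropy problems for mixed smoothness. The latter authors isolate the linear part of a random expansion, and our Proposition 2 is close to that idea. We claim no priority for sup-norm estimates on hyperbolic crosses. Pisier (1983) characterized arithmetically the Sidon sets, which are the spectra with the least structure. Eskenazis and Ivanisvili (2022) showed that boundedness greatly reduces the sample size needed for Walsh polynomials of low degree.

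What we add is the comparison with brackets and an inverse theorem, Proposition 3. This theorem turns estimates for particular spectra into a characterization valid for all of them.

Section 2 introduces the sieves and Section 3 gives the results with illustrations. Section 4 states the three propositions behind them, Section 5 discusses their scope and Section 6 contains the proofs.

## 2. The sieves

The letter $\kappa$ denotes a numerical constant, which may change from line to line. It never depends on the group, the spectrum or $n$.

### 2.1. Covering properties

Let $G$ be a compact abelian group with Haar probability $\mu$, for instance a torus or $\{-1,1\}^k$. We write its dual group additively. A *spectrum* is a finite non-empty set $\Lambda$ of characters with $\Lambda=-\Lambda$, and a *piece* of $\Lambda$ is a spectrum contained in it.

The sieve $S_\Lambda$ consists of the real functions in the span of $\Lambda$. It has dimension $D=|\Lambda|$, and we equip it with the $L_2(\mu)$-norm $\|\cdot\|$ and the corresponding volume. Its unit balls for $\|\cdot\|$ and $\|\cdot\|_\infty$ are $\mathscr B_2$ and $\mathscr B_\infty=\mathscr B_\infty(\Lambda)\subset\mathscr B_2$.

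Following BM, we consider two properties, each required for all balls of radius $\sigma\ge5\delta>0$ in $S_\Lambda$.

**Covering Property B.** *The ball is covered by at most $(B''\sigma/\delta)^D$ brackets $[t^-,t^+]$ with $\|t^+-t^-\|\le\delta$.*

**Covering Property M.** *The ball contains a set of at most $(B'\sigma/\delta)^D$ points which is a $\delta$-net for $L_2$ and an $r'\delta$-net for $L_\infty$, where $r'\ge1$.*

### 2.2. Some indices

The *volume ratio* of the sieve is

$$v(\Lambda)=[\operatorname{vol}(\mathscr B_2)/\operatorname{vol}(\mathscr B_\infty)]^{1/D}\ge1.$$

The *Bohr set* and the *Bohr index* of $\Lambda$ are

$$U(\Lambda)=\{x:|\arg\lambda(x)|\le1/4\text{ for all }\lambda\in\Lambda\},\qquad h(\Lambda)=1+\log_+\frac1{D\,\mu(U(\Lambda))}.$$

A small index expresses additive structure. Parseval's formula, applied to the indicator of $U(\Lambda)$, gives $|\Lambda+\Lambda|\le e^{h(\Lambda)}D$. In the other direction, suppose that $\Lambda$ lies in a progression $\{\sum_{i\le r}n_i\lambda_i:|n_i|\le N_i\}$ with all $N_i\ge1$. The pigeonhole principle, applied to $(\arg\lambda_i)_{i\le r}$, gives

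$$h(\Lambda)\le1+\log_+\Big[D^{-1}\prod_{i\le r}(\kappa rN_i)\Big]. \tag{2.1}$$

The *arithmetic cost* of $\Lambda$ is

$$\mathscr A(\Lambda)=\min\sum_jp_j\log\frac{h(\Lambda_j)}{p_j},\qquad p_j=\frac{|\Lambda_j|}D,$$

where the minimum is over all partitions of $\Lambda$ into pieces $\Lambda_j$. It is the entropy of the partition plus the mean logarithmic index of its pieces.

Finally, let $\rho=D^{-1}\sum_{\lambda\in\Lambda}\lambda$. This function is real, with $|\rho|\le1$ and $D\int\rho^2d\mu=1$. We define the *kernel index* $b=b(\Lambda)\ge1$ by

$$D\int\rho^2e^{b|\rho|}\,d\mu=e. \tag{2.2}$$

Let $Q(\Lambda)=D^4\int\rho^4d\mu$ be the number of *additive quadruples*, that is, of solutions of $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ in $\Lambda$. Inserting the inequalities $b^2\rho^2/2\le e^{b|\rho|}\le e^{1/2}+4b^2e^b\rho^2$ into (2.2) yields

$$\tfrac13\log(D^3/Q)\le b\le(2eD^3/Q)^{1/2}. \tag{2.3}$$

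## 3. Main results and illustrations

### 3.1. Brackets and sup-norm coverings

**Theorem 1.** *Let $0<\delta\le\sigma$ and $1\le p\le\infty$. The smallest number $N$ of brackets of $L_p$-width at most $\delta$ that cover $\sigma\mathscr B_2$ satisfies*

$$(2v\sigma/\delta)^D\le N\le(5v\sigma/\delta)^D,\qquad v=v(\Lambda).$$

*The best constant $B''$ in Covering Property* B *lies between $2v$ and $5v$. The infimum of $B'r'$ in Covering Property* M *lies between $v$ and $3v$.*

Thus even $L_1$ brackets are no cheaper than sup-norm balls. The best value of either factor in (1.2) is $\log v+O(1)$.

### 3.2. The logarithmic factor

**Theorem 2.** *For every spectrum $\Lambda$,*

$$\frac{\mathscr A(\Lambda)}{176}-\kappa\le\log v(\Lambda)\le\frac{\mathscr A(\Lambda)}2+\kappa. \tag{3.1}$$

*The best value of either factor in* (1.2) *for $S_\Lambda$ is therefore of order $1+\mathscr A(\Lambda)$. Moreover,*

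$$\kappa^{-1}b(\Lambda)\le v(\Lambda)^2\le\kappa h(\Lambda). \tag{3.2}$$

Cutting the spectrum into structured pieces is thus essentially the only way of obtaining a small logarithmic factor.

### 3.3. Regression framework

Consider the model of the introduction with the $X_i$ distributed according to $\mu$, and let

$$R_n(\Lambda)=\inf_{\hat s}\ \sup_{s\in\mathscr B_\infty}\mathrm E_s\|\hat s-s\|^2.$$

**Theorem 3.** *For every spectrum $\Lambda$, every piece $\Lambda'$ of $\Lambda$ and every $n\ge1$,*

$$\kappa^{-1}\Big[\frac{|\Lambda'|}n\wedge\frac1{h(\Lambda')}\Big]\le R_n(\Lambda)\le\kappa\frac Dn\Big[1\vee\frac{bD}n\Big]^{-2/5}, \tag{3.3}$$

*where $b=b(\Lambda)$. Moreover,*

$$R_n(\Lambda)\ge\kappa^{-1}\Big[\frac D{nb^2}\wedge\frac1{b^9}\Big]. \tag{3.4}$$

Together with (2.3), this gives a dichotomy.

**Corollary 1.** *Let $\Lambda_n$ be spectra, possibly in different groups, such that $|\Lambda_n|/n$ stays bounded away from zero and infinity. Then $R_n(\Lambda_n)\to0$ if and only if $Q(\Lambda_n)=o(|\Lambda_n|^3)$.*

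### 3.4. Applications

**Dense spectra.** If $\Lambda\subset[-N,N]^d\cap\mathbb Z^d$ and $D\ge cN^d$, then (2.1) bounds $h$ in terms of $c$ and $d$. Hence $B''$ can be chosen bounded, and $R_n$ is of order $(D/n)\wedge1$. For the first $D$ Fourier functions, the factor $\log D$ found by BM for brackets therefore disappears. This case also follows from Kashin's volume estimate.

**Lacunary and mixed spectra.** For $\Lambda=\{\pm2^j:j\le D/2\}$ with $j\ge1$, Sidon's inequality puts $\mathscr B_\infty$ inside a bounded multiple of the $\ell_1$ ball of coefficients. Together with the partition into pairs, this gives $v\asymp\sqrt D$. Here the order of the bound of BM is attained.

Now take the union of such a set and a disjoint interval of comparable size. The index $b$ is bounded by (2.3), whereas $v$ grows like a power of $D$ by (6.3) below. The lower bound in (3.2) alone therefore does not describe $v$.

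**Prime frequencies.** Let $\Lambda$ consist of the primes up to $N$ and their negatives. Brun's sieve gives $Q\le\kappa N^3/\log^4N$, so (2.1), (2.3) and (3.2) yield $v^2\asymp\log\log N$. Corollary 1 shows that uniformly consistent estimation is possible with $n=D$.

**Hyperbolic crosses.** Fix $d\ge2$. Let $\Lambda$ be the union, over $m\in\mathbb N^d$ with $|m|=\sum_j m_j\le\ell$, of the blocks

$$\{k\in\mathbb Z^d:\lfloor2^{m_j-1}\rfloor\le|k_j|<2^{m_j}\text{ for all }j\}.$$

We check in Section 6.7 that $b\asymp h\asymp\log D$, with constants depending on $d$. The best bracketing constant is then of order $\sqrt{\log D}$, and the best factor in (1.2) is of order $\log\log D$. By (3.3), the minimax risk is of order $D/n$ if and only if $D\log D=O(n)$.

## 4. A general approach through a Gaussian polynomial

Let $(\varphi_j)$ be an orthonormal basis of $S_\Lambda$, let the $g_j$ be independent standard normal variables, and set $Z=D^{-1/2}\sum_jg_j\varphi_j$. This Gaussian polynomial has covariance $\rho(x-y)$.

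The first proposition says that structure produces many bounded polynomials. The use of Šidák's inequality for such volume estimates goes back to Gluskin (1989).

**Proposition 1.** $\mathrm P[\|Z\|_\infty\le6\sqrt{h(\Lambda)}]\ge e^{-D}$.

The second says that a large kernel index leaves few of them. Let $\mathscr N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\mathscr B_\infty$ for $\|\cdot\|$, with its points in $\mathscr B_\infty$.

**Proposition 2.** *If $\varepsilon\ge b^{-1/2}$, then $\log\mathscr N(\varepsilon)\le\kappa D(b\varepsilon^2)^{-2/3}$.*

The third connects these two situations.

**Proposition 3.** *Every spectrum $\Lambda$ has a piece $\Lambda'$ with*

$$|\Lambda'|\ge D/(16b^2),\qquad h(\Lambda')\le\kappa b^9,\qquad b=b(\Lambda).$$

Polynomial dependence on $b$ is essential for (3.1). Applying the Balog–Szemerédi–Gowers theorem to $\Lambda$ through (2.3) would only guarantee a piece of relative size $e^{-\kappa b}$. We apply it instead to a level set of $\rho$ in $G$. We then use the sampling argument of Croot and Sisask (2010), followed by a choice of regular radius as in Bourgain (1999) and Sanders (2012).

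## 5. Conclusion

### 5.1. Covering constants and risks

Theorems 1 and 2 concern the covering constants of the whole linear space at all scales. They do not say that estimators suffer the factor (1.2). For bounded least-squares problems on linear sieves, local complexity arguments remove it (Massart 2000; Bartlett *et al.* 2005). The lower bounds that apply to estimators are those of Theorem 3.

For least squares, BM also have the smaller factor $1+\log[B'(1+r'\sqrt{D/n})]$. Theorem 1 bounds it below by $1+\log(1+v\sqrt{D/n})$, and we do not claim that this is its exact order.

### 5.2. The exponents

Theorem 2 determines $1+\log v$ up to constant factors, but $v$ itself only up to a power. We do not know whether $v^2\asymp e^{\mathscr A}$ for all spectra. The exponents in Theorem 3 and Proposition 3 have not been optimized.

## 6. Proofs

We write $V_D$ for the volume of the Euclidean unit ball of $\mathbb R^D$, and use

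$$(4/D)^{D/2}\le V_D\le(2\pi e/D)^{D/2}. \tag{6.1}$$

### 6.1. Proof of Theorem 1

Consider a bracket with $\|t^+-t^-\|_1\le\delta$. The elements of $S_\Lambda$ that lie between $t^-$ and $t^+$ almost everywhere form a compact convex set $K$, which we may assume non-empty. Put $K_0=K-K$. The Brunn–Minkowski inequality gives $\operatorname{vol}(K)\le2^{-D}\operatorname{vol}(K_0)$.

The function $F(x)=\max_{t\in K_0}t(x)$ is at most $t^+-t^-$ almost everywhere, as one sees from a countable dense subset of $K_0$. Hence $\int F\,d\mu\le\delta$.

Translations by elements of $G$ act isometrically on $S_\Lambda$. Let $\overline K$ be the Minkowski average of the images of $K_0$, that is, the convex set whose support function is the $\mu$-average of theirs. Approximating $\mu$ by finitely supported measures and applying Brunn–Minkowski again, we get $\operatorname{vol}(\overline K)\ge\operatorname{vol}(K_0)$. On the other hand, for every $x$,

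$$\max_{t\in\overline K}t(x)=\int F(x+y)\,d\mu(y)\le\delta.$$

Since $\overline K$ is symmetric, $\overline K\subset\delta\mathscr B_\infty$. Therefore $\operatorname{vol}(K)\le(\delta/2)^D\operatorname{vol}(\mathscr B_\infty)$, which proves the lower bound for $N$ for every $p\ge1$.

For the upper bound, take a maximal subset of $\sigma\mathscr B_2$ that is $\eta$-separated in sup-norm. The sets $t+(\eta/2)\mathscr B_\infty$ centred at its points have disjoint interiors and lie in $(\sigma+\eta/2)\mathscr B_2$. It therefore has at most $[v(1+2\sigma/\eta)]^D$ points.

With $\eta=\delta/2$, the brackets $[t-\eta,t+\eta]$ give the upper bound for $N$. With $\eta=\delta$, we obtain Covering Property M with $r'=1$ and $B'=3v$. Finally, comparison of volumes shows that an $r'\delta$-net in sup-norm has at least $[v\sigma/(r'\delta)]^D$ points, so $B'r'\ge v$. □

### 6.2. Proof of Proposition 1

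Write $U=U(\Lambda)$ and $h=h(\Lambda)$. Choose a maximal family $x_1,\dots,x_M$ with the sets $x_i+U$ pairwise disjoint. Then $M\le De^{h-1}$. Every $x\in G$ is of the form $x_i+y$ with $|\arg\lambda(y)|\le1/2$ for all $\lambda\in\Lambda$.

For $t=\sum c_\lambda\lambda\in S_\Lambda$, define on the real line

$$f(u)=\sum_\lambda c_\lambda\lambda(x_i)\exp(\mathrm iu\arg\lambda(y)).$$

At an integer $u$ this equals $t(x_i+uy)$. Bernstein's inequality for functions of exponential type gives $\|f'\|_\infty\le\|f\|_\infty/2$. Every real number is within $1/2$ of an integer, so $\|f\|_\infty\le\|t\|_\infty+\|f\|_\infty/4$. It follows that $|t(x)-t(x_i)|\le\frac23\|t\|_\infty$, and hence

$$\|t\|_\infty\le3\max_i|t(x_i)|.$$

By Šidák (1967), a centred Gaussian vector falls in a product of symmetric intervals with probability at least the product of the marginal probabilities. Taking $a^2=2h+2\le4h$, we get

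$$\mathrm P[\max_i|Z(x_i)|\le a]\ge(1-2e^{-h-1})^M\ge\exp(-4e^{-2}D)\ge e^{-D}.\qquad\square$$

### 6.3. Proof of Proposition 2

Fix $0<\theta\le1$, put $\beta^2=\theta b$, and define

$$\psi(x)=\beta^{-1}e^{-\beta^2/2}\sinh(\beta Z(x)).$$

Gaussian integration gives $\mathrm E|\psi(x)|\le1/\beta$ and, with $\rho=\rho(x-y)$,

$$\mathrm E[\psi(x)Z(y)]=\rho,\qquad\mathrm E[\psi(x)\psi(y)]=\beta^{-2}\sinh(\beta^2\rho).$$

Let $\Pi$ be the orthogonal projection onto $S_\Lambda$, whose kernel is $D\rho(x-y)$. For $u\ge0$ we have $\sinh(\theta u)-\theta u\le\theta^3ue^u$. Therefore, by (2.2),

$$\mathrm E\|\Pi(\psi-Z)\|^2=\frac D{\beta^2}\int\rho\,[\sinh(\beta^2\rho)-\beta^2\rho]\,d\mu\le e\theta^2.$$

For $t\in S_\Lambda$ we have $\langle Z,t\rangle\le\|\psi\|_1\|t\|_\infty+\|\Pi(\psi-Z)\|\,\|t\|$. Given $r\ge b^{-1/2}$, choose $\theta=(br^2)^{-1/3}$. Then

$$\mathrm E\sup_{t\in\mathscr B_\infty\cap r\mathscr B_2}\langle Z,t\rangle\le(\theta b)^{-1/2}+2\theta r=3r(br^2)^{-1/3}.$$

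Sudakov's inequality (Ledoux and Talagrand 1991, Theorem 3.18) states that an $\eta$-separated set $T$ satisfies $\eta\sqrt{\log|T|}\le\kappa\,\mathrm E\sup_{t\in T}\langle\sqrt DZ,t\rangle$. An $(r/4)$-separated subset of $\mathscr B_\infty\cap r\mathscr B_2$ thus has log-cardinality at most $\kappa D(br^2)^{-2/3}$.

If $t\in\mathscr B_\infty$, the map $u\mapsto(u-t)/2$ sends $\mathscr B_\infty\cap(t+r\mathscr B_2)$ into that set. Hence

$$\log\mathscr N(r/2)\le\log\mathscr N(r)+\kappa D(br^2)^{-2/3}.$$

We sum over $r=2\varepsilon,4\varepsilon,\dots$ and use $\mathscr N(r)=1$ for $r\ge1$. □

### 6.4. Proof of Proposition 3

**Reduction to finite groups.** Dividing $G$ by the common kernel of $\Lambda$, we may assume that it is the product of a torus and a finite group. Replace the torus by its points of order dividing $N$. For large $N$ the characters in $\Lambda$ remain distinct. The Haar measures $\mu_N$ converge weakly to $\mu$, and the kernel indices converge to $b$.

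Along a subsequence, the piece supplied by the finite case is a fixed $\Lambda'$. Its Bohr set is closed, so $\mu(U(\Lambda'))\ge\limsup\mu_N(U(\Lambda'))$. It therefore suffices to treat finite $G$.

For $A\subset G$, let $\widehat A(\lambda)$ denote the average of $\lambda$ over $A$.

**A set with small doubling.** Put $\delta=1/(2b)$. By (2.2),

$$De^b\mu(|\rho|>\delta)\ge e-e^{1/2}>1.$$

One of the two sets $\{\pm\rho>\delta\}$, say $A_0$, thus has measure at least $e^{-b}/(2D)$. For every non-empty $A\subset A_0$, we have $|\sum_{\lambda\in\Lambda}\widehat A(\lambda)|\ge\delta D$, and hence

$$\sum_{\lambda\in\Lambda}|\widehat A(\lambda)|^2\ge\delta^2D,\qquad\sum_{\lambda\in\Lambda}|\widehat A(\lambda)|^4\ge\delta^4D. \tag{6.2}$$

The number of additive quadruples in $A_0$ equals $|A_0|^3\mu(A_0)\sum_\chi|\widehat{A_0}(\chi)|^4$, where the sum is over all characters. It is therefore at least $e^{-\kappa b}|A_0|^3$.

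We now use the Balog–Szemerédi–Gowers theorem (Tao and Vu 2006, Section 2.5). If a finite subset $A_0$ of an abelian group has at least $|A_0|^3/K$ additive quadruples, with $K\ge2$, then it has a subset $A$ with $|A|\ge K^{-\kappa}|A_0|$ and $|A-A|\le K^\kappa|A|$. We obtain $A\subset A_0$ with

$$\mu(A)\ge e^{-\kappa b}/D,\qquad|A-A|\le e^{\kappa b}|A|.$$

**Almost periods.** For $\lambda\in\Lambda$, put $w_\lambda=|\widehat A(\lambda)|^2\le1$. By (6.2), $W=\sum w_\lambda\ge\delta^2D$. Define

$$\Delta(y)^2=W^{-1}\sum_{\lambda\in\Lambda}w_\lambda|\lambda(y)-1|^2,\qquad T(r)=\{y:\Delta(y)\le r\}.$$

The function $\Delta$ is even and subadditive. We claim that

$$\mu(T(\varepsilon))\ge D^{-1}\exp(-\kappa b^3/\varepsilon^2),\qquad0<\varepsilon\le1/2. \tag{$*$}$$

Take $k=\lceil8/(\varepsilon\delta)^2\rceil$, and call $a\in A^k$ *good* if

$$\sum_{\lambda\in\Lambda}\Big|k^{-1}\sum_{i\le k}\lambda(a_i)-\widehat A(\lambda)\Big|^2\le2D/k.$$

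The mean of the left-hand side over $A^k$ is at most $D/k$, so at least half of the tuples are good.

Map each pair $(a,x)$, with $a$ good and $x\in A$, to $(a_i-x)_{i\le k}\in(A-A)^k$. Some point $z$ has at least $\frac12e^{-\kappa bk}|A|$ preimages, and their second components form a set $X$ of that size. For each $x\in X$, the vector $(\overline{\lambda(x)}\widehat A(\lambda))_{\lambda\in\Lambda}$ lies within Euclidean distance $\sqrt{2D/k}$ of the fixed vector $(k^{-1}\sum_i\lambda(z_i))_{\lambda\in\Lambda}$. Thus, for $x,x'\in X$,

$$W\Delta(x-x')^2\le8D/k\le\varepsilon^2W.$$

A translate of $X$ lies in $T(\varepsilon)$, which proves $(*)$.

**A regular radius.** The function $f=W^{-1}\sum w_\lambda\lambda$ equals $1-\Delta^2/2$, so $f\ge1/2$ on $T(1)$. Since $\int f^2d\mu\le1/W$, we get $\mu(T(1))\le16b^2/D$. Comparing with $(*)$ at $\varepsilon=1/2$, we can choose an integer $1\le J\le\kappa b^3$ such that

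$$\mu(T(1))\le(65/64)^J\mu(T(1/2)).$$

Put $\varepsilon=1/(2J)$. Some $r\in[1/2,1-\varepsilon]$ then satisfies $\mu(T(r+\varepsilon))\le(65/64)\mu(T(r))$. Let $H=T(r)$.

If $y\in T(\varepsilon)$, then $H+y\subset T(r+\varepsilon)$. The symmetric difference of $H$ and $H+y$ thus has measure at most $\mu(H)/32$. For every character $\lambda$, it follows that

$$|\widehat H(\lambda)|\,|\lambda(y)-1|\le1/32.$$

Since $H$ is symmetric, $\widehat H$ is real and even. Set $\Lambda'=\{\lambda\in\Lambda:\widehat H(\lambda)\ge1/4\}$. Averaging $f\ge1/2$ over $H$ gives $\sum w_\lambda\widehat H(\lambda)\ge W/2$, whence

$$|\Lambda'|\ge\sum_{\lambda\in\Lambda'}w_\lambda\ge W/4\ge D/(16b^2).$$

For $\lambda\in\Lambda'$ and $y\in T(\varepsilon)$ we have $|\lambda(y)-1|\le1/8$, so $T(\varepsilon)\subset U(\Lambda')$. By $(*)$, $\mu(U(\Lambda'))\ge D^{-1}\exp(-\kappa b^9)$. Therefore $h(\Lambda')\le1+\kappa b^9+\log(16b^2)$, as required. □

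### 6.5. Proof of Theorem 2

**Upper bounds.** The density of $Z$ is at most $(D/2\pi)^{D/2}$. Proposition 1 then gives

$$\operatorname{vol}(\mathscr B_\infty)\ge(\kappa Dh(\Lambda))^{-D/2},$$

which by (6.1) is the upper bound in (3.2).

For a partition into pieces $\Lambda_j$, the ball $\mathscr B_\infty(\Lambda)$ contains the orthogonal product of the sets $p_j\mathscr B_\infty(\Lambda_j)$. Hence

$$\operatorname{vol}(\mathscr B_\infty(\Lambda))\ge\prod_j\Big[\frac{p_j}{\kappa Dh(\Lambda_j)}\Big]^{|\Lambda_j|/2},$$

which gives the upper bound in (3.1).

**Lower bounds.** Proposition 2 with $\varepsilon=b^{-1/2}$ gives $\operatorname{vol}(\mathscr B_\infty)\le e^{\kappa D}b^{-D/2}V_D$. This completes (3.2).

For (3.1) we need a version for chains. If $\Gamma'$ is a piece of $\Gamma$, let $\Pi$ be the projection onto $S_{\Gamma\setminus\Gamma'}$. The central section of a symmetric convex body is the largest among parallel sections, so

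$$\operatorname{vol}(\mathscr B_\infty(\Gamma))\le\operatorname{vol}(\mathscr B_\infty(\Gamma'))\operatorname{vol}(\Pi\mathscr B_\infty(\Gamma)). \tag{6.3}$$

Let $\Lambda=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_m$ be spectra with $|\Gamma_{j+1}|\le|\Gamma_j|/2$ for $j\ge1$. Set $\Gamma_{m+1}=\emptyset$ and $\ell_j=|\Gamma_j\setminus\Gamma_{j+1}|$, and give volume one to zero-dimensional sets.

Apply (6.3) along the chain. The projection at step $0$ has volume at most $V_{\ell_0}$. By Proposition 2, the projection at step $j\ge1$ has volume at most $e^{\kappa|\Gamma_j|}b(\Gamma_j)^{-\ell_j/2}V_{\ell_j}$.

We have $\sum_{j\ge1}|\Gamma_j|\le2D$. The probability vector $(\ell_j/D)$ has bounded entropy because $\ell_j/D\le2^{1-j}$, so (6.1) gives $\prod_jV_{\ell_j}\le\kappa^DV_D$. Since $\ell_j\ge|\Gamma_j|/2$ for $j\ge1$, we conclude that

$$\log v(\Lambda)\ge\frac14\sum_{j\ge1}\frac{|\Gamma_j|}D\log b(\Gamma_j)-\kappa. \tag{6.4}$$

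We now construct a partition. Starting from $\Lambda$, repeatedly remove from the current remainder the piece given by Proposition 3, until nothing is left. Say that a remainder $\Gamma$ belongs to *stage* $k\ge0$ if $2^{-k-1}D<|\Gamma|\le2^{-k}D$. Let $b_k$ be the largest kernel index of a remainder in stage $k$, with $b_k=1$ if that stage is empty.

The pieces removed during stage $k$ have total proportion at most $2^{-k}$. Each of them satisfies $h(\Lambda_j)/p_j\le\kappa2^kb_k^{11}$. Therefore

$$\mathscr A(\Lambda)\le\kappa+11\,\Sigma,\qquad\Sigma=\sum_{k\ge0}2^{-k}\log b_k.$$

Either the even stages or the odd stages contribute at least $\Sigma/2$. In each non-empty stage of that parity, choose a remainder attaining $b_k$. These remainders form a chain to which (6.4) applies, and so $\log v(\Lambda)\ge\Sigma/16-\kappa$. This proves (3.1). □

### 6.6. Proof of Theorem 3

**Lower bounds.** Work in $S_{\Lambda'}$, with $D'=|\Lambda'|$, $h'=h(\Lambda')$ and the corresponding $Z$. Gaussian concentration gives $\mathrm P[\|Z\|>3]\le e^{-2D'}$. By Proposition 1, the set

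$$K=\{t:\|t\|_\infty\le6\sqrt{h'},\ \|t\|\le3\}$$

therefore has probability at least $e^{-D'}-e^{-2D'}\ge e^{-2D'}$.

By (6.1) and the bound on the density of $Z$, a ball of radius $r$ has probability at most $(\sqrt e\,r)^{D'}$. Hence $K$ contains at least $e^{2D'}$ points that are $e^{-5}$-separated. Multiply them by

$$a=\tfrac16\big[h'^{-1/2}\wedge(D'/n)^{1/2}\big].$$

The resulting functions belong to $\mathscr B_\infty(\Lambda)$. The Kullback–Leibler information between any two of the corresponding sample distributions is at most $n(6a)^2/2\le D'/2$. By Fano's lemma, every test between them has maximal error probability at least

$$1-\frac{D'/2+\log2}{2D'}\ge0.4.$$

Thus $R_n\ge0.1\,e^{-10}a^2$, which is the lower bound in (3.3). Choosing $\Lambda'$ by Proposition 3 gives (3.4).

**Upper bound.** If $bD\le n$, use (1.1), which holds on any $G$ because $\sum_j\varphi_j^2=D$. Otherwise, put $\varepsilon^2=(D/n)^{3/5}b^{-2/5}$, so that $b\varepsilon^2\ge1$. Proposition 2 provides an $\varepsilon$-net $T\subset\mathscr B_\infty$ with $\log|T|\le\kappa n\varepsilon^2$.

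For a finite set $T$ of functions bounded by one, with $\|s\|_\infty\le1$ and standard normal errors, the least-squares estimator on $T$ satisfies

$$\mathrm E_s\|\hat s-s\|^2\le\kappa\Big[\min_{t\in T}\|s-t\|^2+\frac{1+\log|T|}n\Big].$$

This is the finite-sieve case of Theorem 4(i) of BM, and it is trivial when $\log|T|>n$. Since $Q\ge D^2$, (2.3) gives $b\le\sqrt{2eD}$, so $1/n\le\kappa\varepsilon^2$. The risk is thus at most $\kappa\varepsilon^2$. □

### 6.7. The indices of a hyperbolic cross

Here $C$ and $C_1$ depend only on $d$. We have $D\asymp2^\ell\ell^{d-1}$, and (2.1) gives $h\le C\ell$. By (3.2), it remains to prove $b\ge\ell/C$.

For $a\in\mathbb N^d$, consider the region where $2^{-a_j-2}<|x_j|\le2^{-a_j-1}$ for all $j$, and put $u=|a|-\ell$. On this region, the usual bound for Dirichlet kernels gives

$$D|\rho(x)|\le C\sum_{|m|\le\ell}2^{|m\wedge a|}.$$

If $|m\wedge a|=\ell-i$, then the coordinates of $(m-a)_+$ sum to at most $i$, and those of $(a-m)_+$ sum to $u+i$. There are at most $(i+1)^d(u_++i+1)^{d-1}$ such $m$. Summing over $i\ge0$, and using $|\rho|\le1$ and $d\ge2$, we obtain

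$$|\rho(x)|\le C\Big(\frac{u_++1}\ell\Big)^{d-1},\qquad|\rho(x)|\le C_1\frac{u_++1}\ell.$$

The regions with a given $u\ge1$ have total measure at most $C(\ell+u)^{d-1}2^{-\ell-u}$. Taking $\tau=\ell/(2C_1)$, we get

$$D\int\rho^2e^{\tau|\rho|}d\mu\le e^{1/2}+C\sum_{u\ge1}(u+1)^{3d-3}2^{-u}e^{(u+1)/2}\le C.$$

Jensen's inequality for the probability $D\rho^2d\mu$ now gives $b\ge\tau/(1\vee\log C)$. □
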